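\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{crlry}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asmtn}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\title{A short proof and a sharp correction of the criterion for asymptotic Bayes optimality with equicorrelated normal test statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider single cutoff tests based on the deviations of equicorrelated normal statistics from their mean. The main theorem of \citet{RB22} says that, if $\log(\delta_m/p_m)=o(m)$, such a test is asymptotically Bayes optimal under sparsity (ABOS) for exactly the same cutoffs as in the independent model. Here $m$ is the number of tests, $p_m$ the proportion of signals and $\delta_m$ the ratio of the two losses. Under the same hypotheses we determine all ABOS cutoffs by one direct calculation, which uses only the normal tail formula and the binomial moment generating function. The calculation also shows that the original statement needs a correction. Its necessity half is always true. Its sufficiency half is true if and only if $p_m\log^2(\delta_m/p_m)=O(m)$, a condition weaker than one used tacitly in the original proof. We give an explicit counterexample outside this range.
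\end{abstract}

\section{Introduction:}
Large studies often test thousands of hypotheses, of which only a few are false. A frequentist handles the multiplicity by controlling an error rate such as the $FWER$ \citep{Holm79} or the $FDR$ \citep{BH95}. A Bayesian assigns a loss to each wrong decision and minimizes the expected total loss. It is natural to ask which simple rules come close to this minimum.

For independent normal statistics, \citet{BCFG11} introduced the notion of ABOS, characterized the single cutoff rules that have it, and gave conditions under which the Bonferroni and Benjamini--Hochberg procedures have it. Related results are due to \citet{FB13}, to \citet{NR12} for Subbotin densities, and to \citet{DG13} for the horseshoe prior.

For equicorrelated statistics, \citet{RB22} proposed removing the common noise by subtracting the sample mean. Their Theorem 3.1 states that the characterization of \citet{BCFG11} is unaffected. Their argument regards the sample mean as a random perturbation of the cutoff and then invokes the theorem for the independent case. A journal article on the same problem is \citet{RB24}. We have not seen its text, and our comments concern only the 2022 preprint. Recently \citet{GC26} obtained the oracle risk under one-factor dependence, and proved ABOS for several stepwise procedures. They use the fact that the error of a leave-one-out estimate of the factor is normal given the signal indicators. The same observation is our starting point.

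In this article we compute the risk of the centred rule directly. The proof needs no random cutoffs, no almost sure limits and no theorem about the independent case. \emph{Theorem 3.1 of \citet{RB22} is false in the generality in which it is printed.} We prove it for every parameter sequence for which it is true, and the same proof gives the correct criterion for all the others.

Section \ref{sec2} gives the model and two elementary lemmas. Section \ref{sec3} contains the main theorem and its proof. Section \ref{sec4} finds the exact range of the original statement and gives a counterexample. Section \ref{sec5} closes with some remarks.

\section{Setup and assumptions:}\label{sec2}
Let $m\ge2$ and let $\theta_1,\dots,\theta_m$ be independent Bernoulli$(p)$ variables. Given $\boldsymbol\theta$, the effects $\mu_i\sim N(0,\sigma_0^2+\tau^2\theta_i)$ are independent. We observe $\mathbf X=\boldsymbol\mu+\boldsymbol\epsilon$. The noise $\boldsymbol\epsilon$ is independent of $(\boldsymbol\mu,\boldsymbol\theta)$ and is centred normal, with variances $\sigma_\epsilon^2$ and common correlation $\rho\in[0,1]$. We test $H_{0i}:\theta_i=0$ against $H_{Ai}:\theta_i=1$ for $i=1(1)m$. A false rejection costs $\delta_0$, a missed signal costs $\delta_A$, and losses add. Put
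\[
\sigma^2=\sigma_\epsilon^2(1-\rho)+\sigma_0^2,\qquad
u=\frac{\tau^2}{\sigma^2},\qquad
\delta=\frac{\delta_0}{\delta_A},\qquad
v=u\Big(\frac{(1-p)\delta}{p}\Big)^2,
\]
where $\sigma>0$. If each test of a rule has type I and type II error probabilities $t_1$ and $t_2$, its Bayes risk $R=m\{(1-p)\delta_0t_1+p\delta_At_2\}$ satisfies
\begin{equation}\label{risk}
\frac{R}{mp\delta_A}=\sqrt{v/u}\;t_1+t_2 .
\end{equation}

Following \citet{RB22}, we realize the model as
\[
X_i=Z_i+Q,\qquad Z_i\mid\boldsymbol\theta\ \stackrel{indep}{\sim}\ N\big(0,\sigma^2(1+u\theta_i)\big),
\]
with $Q\sim N(0,\sigma_\epsilon^2\rho)$ independent of $(\mathbf Z,\boldsymbol\theta)$. Given $\boldsymbol\theta$, both descriptions yield a centred normal vector with the same covariance matrix. The test statistics are
\[
U_i=X_i-\bar X=Z_i-\bar Z .
\]

\begin{lma}\label{law}
Fix $i$, and let
\[
K=\sum_{j\ne i}\theta_j,\qquad a=1-\frac1m,\qquad S=a+\frac{uK}{m^2}.
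\]
Then $K\sim\mathrm{Bin}(m-1,p)$ is independent of $\theta_i$, and
$U_i/\sigma\mid\boldsymbol\theta\sim N(0,\,S+a^2u\theta_i)$.
\end{lma}
\begin{proof}
The claim about $K$ is clear. Given $\boldsymbol\theta$, the variable $U_i=aZ_i-m^{-1}\sum_{j\neq i}Z_j$ is a sum of independent centred normal variables. Its variance, divided by $\sigma^2$, is $a^2(1+u\theta_i)+(m-1+uK)/m^2=S+a^2u\theta_i$.
\end{proof}

All parameters may depend on $m$. We usually drop this subscript, and all limits are taken as $m\to\infty$.

\begin{asmtn}\label{A}
$p\to0$, $u\to\infty$, $v\to\infty$ and $(\log v)/u\to C\in(0,\infty)$.
\end{asmtn}

\citet{RB22} also single out two regimes for $mp$. We need no restriction to either of them.

Let $G$ be the $\chi^2_1$ distribution function and $\bar G=1-G$. The classical normal tail formula $1-\Phi(t)\sim\phi(t)/t$ reads
\begin{equation}\label{mills}
\bar G(x)\sim\sqrt{2/(\pi x)}\;e^{-x/2}\qquad(x\to\infty).
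\end{equation}
Let $\Ropt$ be the risk of the Bayes rule that observes $\mathbf Z$. A rule is \emph{ABOS} if $R/\Ropt\to1$. We check in Section \ref{sec5} that using the Bayes rule based on $\mathbf X$ gives the same notion. The next lemma is Theorem 3.1 of \citet{BCFG11}, and we include its proof.

\begin{lma}\label{oracle}
Under Assumption \ref{A}, $\Ropt/(mp\delta_A)\to G(C)$.
\end{lma}
\begin{proof}
The Bayes rule rejects when the likelihood ratio of $Z_i$ is at least $(1-p)\delta/p$, that is, when $Z_i^2/\sigma^2\ge c^*=(1+1/u)\{\log v+\log(1+1/u)\}$. Since $c^*\ge\log v$, \eqref{mills} gives $\sqrt{v/u}\,\bar G(c^*)\to0$. Since $c^*/u\to C$, we have $t_2=G(c^*/(1+u))\to G(C)$. Now apply \eqref{risk}.
\end{proof}

\section{Asymptotic Bayes Optimality under Sparsity (ABOS):}\label{sec3}
For a nonrandom cutoff $c=c_m$, consider the rule
\begin{equation}\label{rule}
\text{reject }H_{0i}\text{ if }(U_i/\sigma)^2\ge c,\qquad i=1(1)m,
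\end{equation}
and write $c=\log v+l$. Theorem 3.1 of \citet{RB22} asserts that, under Assumption \ref{A} and $\log(\delta/p)=o(m)$, this rule is ABOS if and only if
\begin{gather}
l=o(\log v),\label{l1}\\
l+2\log\log v\to\infty.\label{l2}
\end{gather}
With $S$ as in Lemma \ref{law}, we measure the effect of centring by
\[
\Delta=2\log\E\,e^{c(1-1/S)/2}\qquad\text{and}\qquad\kappa=\frac{pu^2}{m}.
\]

\begin{thm}\label{main}
Suppose that Assumption \ref{A} holds and $\log(\delta/p)=o(m)$. Then the rule \eqref{rule} is ABOS if and only if \eqref{l1} holds and
\begin{equation}\label{l3}
l+2\log\log v-\Delta\to\infty .
\end{equation}
Under \eqref{l1} we have $\Delta=(C+o(1))\kappa+o(1)$. In particular, if $\kappa$ is bounded, the rule is ABOS if and only if \eqref{l1} and \eqref{l2} hold.
\end{thm}

\begin{proof}
By the definition of $v$ and Assumption \ref{A},
\begin{equation}\label{um}
2\log(\delta/p)=\log v-\log u+o(1)\sim Cu .
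\end{equation}
Hence $u=o(m)$ and $\kappa=o(u)$. Since $1-1/m\le S\le1+u/m$, we have $S\to1$ \emph{uniformly over all values of $K$}. By \eqref{risk} and Lemma \ref{law}, $R/(mp\delta_A)=A(c)+B(c)$, where
\[
A(c)=\sqrt{v/u}\;\E\,\bar G\Big(\frac cS\Big),\qquad
B(c)=\E\,G\Big(\frac{c}{S+a^2u}\Big).
\]
By Lemma \ref{oracle}, ABOS means $A(c)+B(c)\to G(C)$.

\smallskip
\emph{The risk when $c/u\to b\in(0,\infty)$.} The uniform convergence of $S$ gives $B(c)\to G(b)$. It also lets us apply \eqref{mills} inside the expectation:
\[
A(c)\sim\sqrt{\frac{2v}{\pi uc}}\;\E\,e^{-c/(2S)}
=\sqrt{\frac{2}{\pi uc}}\;e^{(\Delta-l)/2}.
\]
As $uc/(\log v)^2\to b/C^2$, this says that
\begin{equation}\label{key}
2\log A(c)=-(l+2\log\log v-\Delta)+O(1).
\end{equation}
To evaluate $\Delta$, write $c(1-1/S)=(cuK/m^2-c/m)/S$. The bounds on $S$ give
\[
\lambda_-K-\frac{c}{m-1}\le c\Big(1-\frac1S\Big)\le\lambda_+K,
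\qquad\lambda_-=\frac{cu}{m(m+u)},\quad\lambda_+=\frac{cu}{m(m-1)} .
\]
Here $c/(m-1)\to0$ and $\lambda_\pm\sim bu^2/m^2\to0$. Since $K$ is binomial,
\[
2\log\E\,e^{\lambda_\pm K/2}=2(m-1)\log\{1+p(e^{\lambda_\pm/2}-1)\}\sim mp\lambda_\pm\sim b\kappa .
\]
Therefore
\begin{equation}\label{Delta}
\Delta=(b+o(1))\kappa+o(1)=o(u).
\end{equation}

\smallskip
\emph{Conclusion.} Condition \eqref{l1} is equivalent to $c/u\to C$. If it holds, then $B(c)\to G(C)$, so the rule is ABOS if and only if $A(c)\to0$. By \eqref{key} this is \eqref{l3}, and \eqref{Delta} is the stated estimate of $\Delta$.

If \eqref{l1} fails, then along a subsequence either $c\ge bu$ for a fixed $b>C$, or $c\le bu$ for a fixed $b\in(0,C)$. In the first case $B(c)\ge B(bu)\to G(b)>G(C)$. In the second case $A(c)\ge A(bu)\to\infty$, because \eqref{key} and \eqref{Delta}, applied to the cutoff $bu$, give $2\log A(bu)=(C-b+o(1))u$. In neither case is the rule ABOS.
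\end{proof}

\section{ABOS under the original conditions:}\label{sec4}
The boundedness of $\kappa$ in the last sentence of Theorem \ref{main} cannot be weakened. By \eqref{um}, it is equivalent to $p\log^2(\delta/p)=O(m)$.

\begin{crlry}\label{sharp}
Fix a parameter sequence satisfying Assumption \ref{A} and $\log(\delta/p)=o(m)$.
\begin{enumerate}
\item[(a)] Every ABOS rule of the form \eqref{rule} satisfies \eqref{l1} and \eqref{l2}.
\item[(b)] All rules of the form \eqref{rule} satisfying \eqref{l1} and \eqref{l2} are ABOS if and only if $\kappa$ is bounded.
\end{enumerate}
\end{crlry}
\begin{proof}
(a) By Theorem \ref{main}, an ABOS rule satisfies \eqref{l1}, \eqref{l3} and $\liminf\Delta\ge0$. These imply \eqref{l2}.

(b) The bounded case is part of Theorem \ref{main}. Otherwise $\kappa\to\infty$ along some subsequence. Take $l=C\kappa/2-2\log\log v$ on this subsequence and $l=0$ elsewhere. Then \eqref{l2} holds, and \eqref{l1} holds because $\kappa=o(u)$. Along the subsequence the left side of \eqref{l3} is $-(C/2+o(1))\kappa\to-\infty$, so the rule is not ABOS.
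\end{proof}

\subsection{Cases needing no correction:}
We have
\[
\kappa=pu\cdot\frac um=mp\cdot\Big(\frac um\Big)^2=p\cdot\frac{u^2}{m}.
\]
So, under the hypotheses of Theorem \ref{main}, $\kappa\to0$ and the original statement holds unchanged whenever
\[
pu=O(1),\qquad\text{or}\qquad mp=O(1),\qquad\text{or}\qquad\log(\delta/p)=O(\sqrt m).
\]
The first case includes all loss ratios bounded above by a fixed power of $1/p$, since then $u=O(\log(1/p))$ by \eqref{um}. The proof of Lemma 3.2 in \citet{RB22} takes for granted that the variance $1+pu$ of $Z_i/\sigma$ tends to $1$. The first case therefore contains every parameter sequence for which that step is valid.

\subsection{A counterexample:}
Fix any $\rho\in[0,1)$, scale so that $\sigma=1$, and take
\[
p=m^{-1/4},\qquad u=m^{3/4},\qquad\delta=\frac{p}{1-p}\,\frac{e^{u/2}}{\sqrt u}.
\]
Then $\log v=u$, so Assumption \ref{A} holds with $C=1$, and $\log(\delta/p)\sim m^{3/4}/2=o(m)$. Also $\log(mp)/\log m=3/4$, which places the example in the denser of the two regimes of \citet{RB22}. The cutoff $c=\log v$ has $l=0$ and satisfies \eqref{l1} and \eqref{l2}. But $\kappa=m^{1/4}$, so \eqref{key}, \eqref{Delta} and Lemma \ref{oracle} give
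\[
R/\Ropt=\exp\big\{(\tfrac12+o(1))\,m^{1/4}\big\}\to\infty .
\]
The cause is that the signals enter $\bar X$ and raise the null variance of $U_i$ by about $pu/m=m^{-1/2}$. This increase tends to zero, but in the exponent of the normal tail it is multiplied by the cutoff $m^{3/4}$.

\section{Discussion:}\label{sec5}
None of the results depends on letting the oracle see $\mathbf Z$. Let $R_X$ be the least Bayes risk among rules based on $\mathbf X$. As $Q$ is independent of $(\mathbf Z,\boldsymbol\theta)$, any such rule is a randomized rule based on $\mathbf Z$, so $R_X\ge\Ropt$. Under the hypotheses of Theorem \ref{main}, the choice $l=2C\kappa$ satisfies \eqref{l1} and \eqref{l3}, and thus gives an ABOS rule based on $\mathbf X$. Hence $R_X/\Ropt\to1$. \citet{GC26} compare the two oracles by a sandwich of this kind. The choice of $l$ also shows that centring remains a sound method throughout the range $\log(\delta/p)=o(m)$, provided the cutoff is raised.

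The proof is short because Lemma \ref{law} is exact and the bounds on $S$ are deterministic, so no exceptional event has to be controlled. An argument through almost sure convergence of a random cutoff needs further estimates. The reason is that \eqref{risk} multiplies $t_1$ by $\sqrt{v/u}\to\infty$, so an event cannot be discarded merely because its probability tends to zero. The division of labour between the two error terms is that of \citet{BCFG11}, but we do not use their characterization of ABOS cutoffs (their Theorem 3.2). Replacing $S$ and $a$ by $1$ in our proof gives $\Delta=0$ and recovers it.

We have treated only nonrandom cutoffs with $\sigma$ known. The further statements of \citet{RB22} on Bayesian $FDR$ control and on the Benjamini--Hochberg procedure are not examined here.

\end{document}
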